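\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\W}{\mathbb W}
\newcommand{\V}{\mathcal V}
\newcommand{\T}{\mathcal T}
\newcommand{\Wn}{W_{\mathbf n}^{3/2,4}(\Omega)}

\begin{document}

\title[Well-posedness via a single contraction]{Well-posedness via a single contraction of a two-dimensional logistic Keller--Segel model with controlled sensitivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the Keller--Segel system with a logistic source and Neumann boundary conditions on a smooth bounded planar domain, with a bounded measurable control $f(x,t)$ as chemotactic sensitivity. Simpor\'e, Warma and Yapu proved that it has a unique weak solution for nonnegative initial data in $L^4\times W_{\mathbf n}^{3/2,4}$. We give a short proof of their theorem under the same hypotheses. We cut off the cell density in the $L^4$-norm and solve the resulting problem by one contraction on the whole time interval. An a priori bound then shows that the cut-off is inactive, and the same contraction gives uniqueness. The proof uses no compactness argument, no limit of approximate solutions and no continuation in time. We also recover the existence of optimal controls under box constraints.
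\end{abstract}

\maketitle

\section{Introduction, formulation of the problem and main results}

We begin with the model and the two theorems to be proved. We then explain the idea of the proof and what it owes to earlier work.

\subsection{Mathematical setting of the problem}
Let $\Omega\subset\R^2$ be a bounded domain with smooth boundary, let $T>0$, and write $\Omega_t:=\Omega\times(0,t)$ and $\Gamma_T:=\partial\Omega\times(0,T)$. Following Simpor\'e, Warma \& Yapu \cite{SWY}, we study
\begin{equation}\label{KS}
\begin{cases}
\partial_tu-D_u\Delta u+\nabla\cdot(fu\nabla v)=ru-\mu u^2&\text{in }\Omega_T,\\
\partial_tv-D_v\Delta v+\alpha v=\beta u&\text{in }\Omega_T,\\
\partial_\nu u=\partial_\nu v=0&\text{on }\Gamma_T,\\
u(0)=u_0,\quad v(0)=v_0&\text{in }\Omega,
\end{cases}
\end{equation}
where
\begin{itemize}
\item $u$ is the density of cells and $v$ is the concentration of the signal;
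\item the sensitivity $f\in L^\infty(\Omega_T)$ is the control, and it may change sign;
\item the coefficients $D_u,D_v,\alpha,\beta,r,\mu$ are positive constants.
\end{itemize}
With $\Wn:=\{z\in W^{3/2,4}(\Omega):\partial_\nu z=0\text{ on }\partial\Omega\}$, we use the following spaces, each normed by the sum of the norms in its definition:
\begin{align*}
\W&:=\{u\in L^2(0,T;H^1(\Omega)):\ \partial_tu\in L^2(0,T;(H^1(\Omega))')\},\\
W_4&:=\W\cap L^\infty(0,T;L^4(\Omega)),\\
X_4&:=\{v\in C([0,T];\Wn)\cap L^4(0,T;W^{2,4}(\Omega)):\ \partial_tv\in L^4(\Omega_T)\}.
\end{align*}

For the control problem, fix $\xi_1\le\xi_2$ in $L^\infty(\Omega_T)$, targets $u_d\in L^2(\Omega_T)$ and $u_T\in L^2(\Omega)$, and nonnegative weights $\gamma_u,\gamma_{\rm taxis},\gamma_f,\gamma_T$. The admissible controls and the cost are
\begin{gather*}
\mathcal F:=\{f\in L^4(\Omega_T):\ \xi_1\le f\le\xi_2\text{ a.e.}\}\subset L^\infty(\Omega_T),\\
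J(u,v,f):=\gamma_u\|u-u_d\|_{L^2(\Omega_T)}^2+\gamma_{\rm taxis}\|fu\nabla v\|_{L^2(\Omega_T)}^2+\gamma_f\|f\|_{L^4(\Omega_T)}^4+\gamma_T\|u(T)-u_T\|_{L^2(\Omega)}^2.
\end{gather*}

\subsection{The main results}
The assumptions above remain in force throughout, and the initial data always satisfy
\begin{equation}\label{data}
u_0\in L^4(\Omega),\qquad v_0\in\Wn,\qquad u_0,v_0\ge0\ \text{ a.e. in }\Omega.
\end{equation}

\begin{definition}\label{def}
A \emph{weak solution} of \eqref{KS} is a pair of nonnegative functions $(u,v)\in W_4\times X_4$ such that $u(0)=u_0$ and $v(0)=v_0$, the equation and the boundary condition for $v$ hold almost everywhere, and
\begin{equation}\label{weak}
\int_0^T\langle\partial_tu,\varphi\rangle\,dt+\int_{\Omega_T}(D_u\nabla u-fu\nabla v)\cdot\nabla\varphi\,dx\,dt=\int_{\Omega_T}(ru-\mu u^2)\varphi\,dx\,dt
\end{equation}
for all $\varphi\in L^4(0,T;W^{1,4}(\Omega))$. Here $\langle\cdot,\cdot\rangle$ is the duality between $(H^1(\Omega))'$ and $H^1(\Omega)$.
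\end{definition}

The main theorem is \cite[Theorem 1.2]{SWY}.

\begin{theorem}[\bf Well-posedness]\label{main}
Assume \eqref{data} and let $f\in L^\infty(\Omega_T)$. Then \eqref{KS} has exactly one weak solution $(u,v)$. It satisfies $u(t)\to u_0$ in $L^4(\Omega)$ as $t\downarrow0$, and
\[
\|u\|_{W_4}+\|v\|_{X_4}\le K,
\]
where $K$ depends only on $\Omega$, $T$, the coefficients, and an upper bound $M$ for $\|u_0\|_{L^4(\Omega)}$, $\|v_0\|_{\Wn}$ and $\|f\|_{L^\infty(\Omega_T)}$.
\end{theorem}

For completeness we also derive \cite[Theorem 1.3]{SWY} from it. The optimality system and the numerical part of \cite{SWY} are not discussed here.

\begin{theorem}[\bf Optimal controls]\label{control}
Assume \eqref{data}. Then $J$ attains its minimum over the triples $(u,v,f)$ such that $f\in\mathcal F$ and $(u,v)$ is the weak solution of \eqref{KS} with control $f$.
\end{theorem}

\subsection{Novelty and motivation}
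The proof of Theorem \ref{main} in \cite{SWY} replaces $u$ in the nonlinear terms by $u/(1+\varepsilon|u|)$. The regularized system is solved by Schauder's theorem, which requires a compactness proof and a continuity proof. Maximal regularity in $W^{-1,4}$ is used to justify $u^3$ as a test function. A second compactness argument lets $\varepsilon\to0$, and uniqueness is proved separately.

A pointwise cut-off by a bounded function has to be removed by a limit, because $u_0$ may be unbounded. A cut-off of the \emph{norm} does not. We replace $u$ by
\[
p=\frac{u^+}{\max\{1,\|u^+\|_{L^4(\Omega)}/R\}}
\]
in the taxis term, in the logistic term and in the production of the signal. This has three consequences.
\begin{itemize}
\item The nonlinearity becomes globally Lipschitz, so one contraction solves the problem on $[0,T]$.
\item The logistic term controls $\int_{\Omega_T}p^2$, which is exactly what the equation for $v$ needs. This gives an $L^4$-bound for $u$ that does not depend on $R$. Hence $p=u$ when $R$ is large.
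\item Any two weak solutions are fixed points of the same contraction when $R$ is large, so they coincide.
\end{itemize}
Apart from Banach's fixed point theorem and standard Sobolev space facts, the proof quotes only the linear theory of the heat equation with constant coefficients.

\subsection{Existing results and methods}
For constant sensitivity, global existence in two dimensions for every $\mu>0$ goes back to Osaki, Tsujikawa, Yagi \& Mimura \cite{OTYM}. Lankeit \cite{Lan} treated data in $L^1\times H^1$. Braz e Silva et al.\ \cite{BGPR} added a bilinear control to the equation for $v$. They obtained weak solutions from the Leray--Schauder theorem, and uniqueness from a separate energy estimate.

The a priori estimates below are known. The passage from the mass balance to an $L^2(\Omega_T)$-bound for the density, and then to an $L^4(\Omega_T)$-bound for $\nabla v$, appears in \cite{Lan,BGPR,SWY}. Positive parts are used to obtain nonnegativity in \cite{BGPR}. Our $L^4$-estimate is the one in \cite[Lemma 3.3]{SWY}, carried out with truncated powers in the manner of Moser \cite{Mos}, so that it needs no extra regularity.

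Cutting off a nonlinearity by a function of a norm is also a known device; see de Bouard \& Debussche \cite{dBD} and Caraballo, Real \& Kloeden \cite{CRK}. Hausenblas, Jidjou Moghomye \& Razafimandimby \cite{HJR} use a cut-off and Banach's theorem for a stochastic logistic Keller--Segel system with constant sensitivity. There they serve to solve an $\varepsilon$-regularized problem, and $\varepsilon$ is then removed by compactness. Exponentially weighted norms for contractions are due to Bielecki \cite{Bie}. Our contribution is the combination of these tools into a short proof of Theorem \ref{main}.

\subsection{Organization of the paper}
Section \ref{s:prelim} collects the linear facts. Theorem \ref{main} is proved in Section \ref{s:main}, and Theorem \ref{control} in Section \ref{s:control}.

\section{Notation, functional setting and known results}\label{s:prelim}

We write $\|\cdot\|_q$ for the norm of $L^q(\Omega)$, $\|\cdot\|_*$ for that of $(H^1(\Omega))'$, and $\|z\|_{H^1}^2=\|z\|_2^2+\|\nabla z\|_2^2$. Constants $C$ depend only on $\Omega$, $T$ and the coefficients. Constants $C_R$ may also depend on $M$ and on the cut-off level $R$.

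We use Ladyzhenskaya's inequality, a case of the Gagliardo--Nirenberg inequality \cite{Nir}:
\begin{equation}\label{Lady}
\|z\|_4^2\le C\|z\|_2\|z\|_{H^1},\qquad z\in H^1(\Omega).
\end{equation}
We also recall that $C^1([0,T];H^1(\Omega))$ is dense in $\W$, and that $\W$ embeds continuously in $C([0,T];L^2(\Omega))$; see \cite[Chapter 7]{Rou}. The next two statements are classical. For the first see \cite[Chapter 3]{LM}, and for the second see \cite{DHP} or \cite[p.~344]{FN}.

\begin{theorem}[\bf Variational solutions]\label{Lions}
For $y_0\in L^2(\Omega)$ and $g\in L^2(0,T;(H^1(\Omega))')$ there is a unique $y\in\W$ with $y(0)=y_0$ such that, for a.e.\ $t$,
\begin{equation}\label{heat}
\langle\partial_ty,\varphi\rangle+D_u\int_\Omega\nabla y\cdot\nabla\varphi\,dx=\langle g,\varphi\rangle\qquad\text{for all }\varphi\in H^1(\Omega).
\end{equation}
For every $t\in[0,T]$,
\begin{equation}\label{energy}
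\|y(t)\|_2^2+\int_0^t\big(\|y\|_{H^1}^2+\|\partial_ty\|_*^2\big)\,ds\le C\Big(\|y_0\|_2^2+\int_0^t\|g\|_*^2\,ds\Big).
\end{equation}
\end{theorem}

\begin{theorem}[\bf Maximal regularity]\label{MR}
Let $q\in\{2,4\}$, $Y_2:=H^1(\Omega)$ and $Y_4:=\Wn$. For $h\in L^q(\Omega_T)$ and $z_0\in Y_q$, the problem
\[
\partial_tz-D_v\Delta z+\alpha z=h\ \text{ in }\Omega_T,\qquad\partial_\nu z=0\ \text{ on }\Gamma_T,\qquad z(0)=z_0
\]
has a unique solution $z\in L^q(0,T;W^{2,q}(\Omega))$ with $\partial_tz\in L^q(\Omega_T)$, and
\[
\|z\|_{C([0,T];Y_q)}+\|z\|_{L^q(0,T;W^{2,q}(\Omega))}+\|\partial_tz\|_{L^q(\Omega_T)}\le C\big(\|z_0\|_{Y_q}+\|h\|_{L^q(\Omega_T)}\big).
\]
\end{theorem}

All our test functions are covered by the usual chain rule, whose proof we recall.

\begin{lemma}\label{chain}
Let $\psi:\R\to\R$ be Lipschitz, $\Psi(s):=\int_0^s\psi$, and $y\in\W$. Then $\psi(y)\in L^2(0,T;H^1(\Omega))$ and
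\[
\int_\Omega\Psi(y(t))\,dx=\int_\Omega\Psi(y(0))\,dx+\int_0^t\langle\partial_ty,\psi(y)\rangle\,ds,\qquad t\in[0,T].
\]
\end{lemma}

\begin{proof}
The functional $w\mapsto\int_\Omega\Psi(w)$ is $C^1$ on $L^2(\Omega)$ with gradient $\psi(w)$. So the identity holds for $y_n\in C^1([0,T];H^1(\Omega))$. Let $y_n\to y$ in $\W$, hence in $C([0,T];L^2(\Omega))$. Then $\psi(y_n)\to\psi(y)$ in $L^2(\Omega_T)$ and, by boundedness, weakly in $L^2(0,T;H^1(\Omega))$. As $\partial_ty_n$ converges strongly, each term passes to the limit.
\end{proof}

For $p\in L^4(\Omega_T)$, let $\V p\in X_4$ be the solution given by Theorem \ref{MR} with $h=\beta p$ and $z_0=v_0$.

\begin{lemma}\label{signal}
If $p\ge0$, then $\V p\ge0$. For all $p,p_1,p_2\in L^4(\Omega_T)$ and $t\in(0,T]$,
\begin{align}
\sup_{0\le s\le T}\|\nabla\V p(s)\|_4+\|\V p\|_{X_4}&\le C\big(M+\|p\|_{L^4(\Omega_T)}\big),\label{V4}\\
\|\nabla\V p\|_{L^4(\Omega_T)}&\le C\big(M+\|p\|_{L^2(\Omega_T)}\big),\label{V2}\\
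\|\nabla(\V p_1-\V p_2)\|_{L^4(\Omega_t)}&\le C\|p_1-p_2\|_{L^2(\Omega_t)}.\label{Vdiff}
\end{align}
\end{lemma}

\begin{proof}
If $p\ge0$, testing the equation for $v=\V p$ with $\min\{v,0\}$ gives $\frac d{dt}\|\min\{v,0\}\|_2^2\le0$, so $v\ge0$. Estimate \eqref{V4} is Theorem \ref{MR} with $q=4$. By \eqref{Lady},
\[
\|\nabla z\|_{L^4(\Omega_T)}^4\le C\|z\|_{C([0,T];H^1(\Omega))}^2\|z\|_{L^2(0,T;W^{2,2}(\Omega))}^2,
\]
so Theorem \ref{MR} with $q=2$ gives \eqref{V2}. It also gives \eqref{Vdiff}, because on $(0,t)$ the function $\V p_1-\V p_2$ agrees with the solution for $z_0=0$ and $h=\beta(p_1-p_2)\mathbf 1_{(0,t)}$.
\end{proof}

\section{Proof of Theorem \ref{main}}\label{s:main}

\subsection{The cut-off system}
Fix $R>0$. For $w\in L^4(\Omega)$ put
\[
Pw:=\frac{w^+}{c(w)},\qquad w^+:=\max\{w,0\},\qquad c(w):=\max\{1,\|w^+\|_4/R\}.
\]
Then $0\le Pw\le w^+$ and $\|Pw\|_4\le R$. Moreover, $Pw=w$ if $w\ge0$ and $\|w\|_4\le R$. From
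\[
Pw_1-Pw_2=\frac{w_1^+-w_2^+}{c(w_2)}+\frac{c(w_2)-c(w_1)}{c(w_2)}\,Pw_1
\]
and $|c(w_1)-c(w_2)|\le\|w_1-w_2\|_4/R$ we get
\begin{equation}\label{PLip}
\|Pw_1-Pw_2\|_4\le2\|w_1-w_2\|_4.
\end{equation}

Let $E:=L^2(0,T;L^4(\Omega))$. For $w\in E$, set $p(t):=P(w(t))$ and $v:=\V p$, and define $N(w)$ by
\begin{equation}\label{N}
\langle N(w),\varphi\rangle:=\int_\Omega fp\,\nabla v\cdot\nabla\varphi\,dx+\int_\Omega(rp-\mu p^2)\varphi\,dx,\qquad\varphi\in H^1(\Omega).
\end{equation}
Since $\|p(t)\|_4\le R$, estimate \eqref{V4} and H\"older's inequality give
\begin{equation}\label{bounded}
\|v\|_{X_4}\le C_R,\qquad\|\nabla v(t)\|_4\le C_R,\qquad\|N(w)(t)\|_*\le C_R\quad\text{for a.e. }t.
\end{equation}
Let $\T_Rw\in\W\subset E$ be the solution of \eqref{heat} with $g=N(w)$ and initial value $u_0$.

Suppose that $u\ge0$ and $\|u(t)\|_4\le R$ for a.e.\ $t$. Then $Pu=u$ and $\V u\ge0$, and
\begin{equation}\label{equiv}
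u=\T_Ru\quad\Longleftrightarrow\quad(u,\V u)\text{ is a weak solution of \eqref{KS}.}
\end{equation}
Indeed, by \eqref{bounded} and the density of $L^4(0,T;W^{1,4}(\Omega))$ in $L^2(0,T;H^1(\Omega))$, identity \eqref{weak} with $v=\V u$ is equivalent to \eqref{heat} with $y=u$ and $g=N(u)$.

\subsection{Existence and uniqueness for the cut-off system}

\begin{lemma}\label{contraction}
For every $R>0$, the map $\T_R:E\to E$ has exactly one fixed point.
\end{lemma}

\begin{proof}
Let $w_1,w_2\in E$, $p_i:=Pw_i$ and $v_i:=\V p_i$. We write
\[
p_1\nabla v_1-p_2\nabla v_2=(p_1-p_2)\nabla v_1+p_2\nabla(v_1-v_2),\qquad p_1^2-p_2^2=(p_1+p_2)(p_1-p_2).
\]
H\"older's inequality and \eqref{bounded} give, for a.e.\ $t$,
\[
\|N(w_1)-N(w_2)\|_*\le C_R\big(\|p_1-p_2\|_4+\|\nabla(v_1-v_2)\|_4\big).
\]
We square this, integrate over $(0,t)$, and use \eqref{Vdiff} and \eqref{PLip}. By \eqref{energy}, the difference $U:=\T_Rw_1-\T_Rw_2$ then satisfies
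\begin{equation}\label{diff}
\|U(t)\|_2^2+\int_0^t\|U\|_{H^1}^2\,ds\le C_R\int_0^t\|w_1-w_2\|_4^2\,ds,\qquad t\in[0,T].
\end{equation}
For $\lambda>0$, equip $E$ with the equivalent norm given by
\[
\|w\|_{E,\lambda}^2:=\sup_{0\le t\le T}e^{-\lambda t}\int_0^t\|w\|_4^2\,ds,
\]
and let $d:=\|w_1-w_2\|_{E,\lambda}$. The right-hand side of \eqref{diff} is at most $C_Re^{\lambda t}d^2$. In particular, $\int_0^t\|U\|_2^2\,ds\le C_R\lambda^{-1}e^{\lambda t}d^2$. By \eqref{Lady} and the Cauchy--Schwarz inequality,
\[
\int_0^t\|U\|_4^2\,ds\le C\Big(\int_0^t\|U\|_2^2\,ds\Big)^{1/2}\Big(\int_0^t\|U\|_{H^1}^2\,ds\Big)^{1/2}\le C_R\lambda^{-1/2}e^{\lambda t}d^2.
\]
Since $C_R$ does not depend on $\lambda$, the map $\T_R$ is a strict contraction for large $\lambda$.
\end{proof}

\subsection{Positivity and an $R$-independent bound}

\begin{lemma}\label{apriori}
Let $u$ be the fixed point of $\T_R$. Then $u\ge0$ and
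\begin{equation}\label{L4}
\|u(t)\|_4\le\|u_0\|_4\exp\Big(\int_0^ta\,ds\Big),\qquad t\in[0,T],
\end{equation}
for a nonnegative function $a$ with $\int_0^Ta\,ds\le A$. The constant $A$ depends only on $\Omega$, $T$, $M$ and the coefficients, and not on $R$.
\end{lemma}

\begin{proof}
Let $p:=Pu$ and $v:=\V p$. The function $u$ solves \eqref{heat} with $g=N(u)$. We test this equation with $\psi(u)$ for three Lipschitz functions $\psi$, using Lemma \ref{chain} each time.

\smallskip
\noindent\textbf{Step 1. Positivity.} Take $\psi(s)=\min\{s,0\}$. We have $p=0$ on $\{u\le0\}$, while $\psi(u)$ and $\nabla\psi(u)$ vanish a.e.\ on $\{u>0\}$. Thus $\langle N(u),\psi(u)\rangle=0$ and $\frac d{dt}\|\psi(u)\|_2^2\le0$. As $\psi(u_0)=0$, we get $u(t)\ge0$ for all $t$. Consequently $0\le p\le u$.

\smallskip
\noindent\textbf{Step 2. Bound for $\nabla v$.} Take $\psi\equiv1$. Since $rp-\mu p^2\le\frac{r^2}{2\mu}-\frac\mu2p^2$,
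\[
0\le\int_\Omega u(T)\,dx\le\|u_0\|_1+\frac{r^2|\Omega|T}{2\mu}-\frac\mu2\|p\|_{L^2(\Omega_T)}^2.
\]
So $\|p\|_{L^2(\Omega_T)}$ is bounded independently of $R$. By \eqref{V2}, so is $\|\nabla v\|_{L^4(\Omega_T)}$.

\smallskip
\noindent\textbf{Step 3. Bound for $u$.} For $k>0$, take $\psi(s)=s\min\{|s|,k\}^2$ and put $z:=u\min\{u,k\}$. As a Lipschitz function of $u$, it belongs to $L^2(0,T;H^1(\Omega))\cap C([0,T];L^2(\Omega))$. We have
\[
(z,\psi(u),\Psi(u))=
\begin{cases}
\big(u^2,\ u^3,\ \tfrac14u^4\big)&\text{on }\{u<k\},\\[2pt]
\big(ku,\ k^2u,\ \tfrac12k^2u^2-\tfrac14k^4\big)&\text{on }\{u\ge k\}.
\end{cases}
\]
In both cases, almost everywhere,
\[
\nabla u\cdot\nabla\psi(u)\ge\tfrac34|\nabla z|^2,\qquad u|\nabla\psi(u)|\le\tfrac32z|\nabla z|,\qquad u\psi(u)=z^2,\qquad\tfrac14z^2\le\Psi(u)\le\tfrac14u^4.
\]
We use $0\le p\le u$ and discard the term $-\mu p^2\psi(u)\le0$. H\"older's inequality, \eqref{Lady} and Young's inequality give
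\begin{align*}
\frac d{dt}\int_\Omega\Psi(u)\,dx+\frac34D_u\|\nabla z\|_2^2
&\le\frac32M\|\nabla v\|_4\|z\|_4\|\nabla z\|_2+r\|z\|_2^2\\
&\le CM\|\nabla v\|_4\|z\|_2^{1/2}\|z\|_{H^1}^{3/2}+r\|z\|_2^2\\
&\le\frac34D_u\|\nabla z\|_2^2+a\|z\|_2^2,
\end{align*}
where $a(t):=r+D_u+CM^4\|\nabla v(t)\|_4^4$. This function does not depend on $k$, and Step 2 gives $\int_0^Ta\,ds\le A$. Integrating in time,
\[
\|z(t)\|_2^2\le4\int_\Omega\Psi(u(t))\,dx\le\|u_0\|_4^4+4\int_0^ta\|z\|_2^2\,ds.
\]
Gr\"onwall's lemma yields $\|z(t)\|_2^2\le\|u_0\|_4^4\exp(4\int_0^ta\,ds)$. Since $z\uparrow u^2$ as $k\to\infty$, this proves \eqref{L4}.
\end{proof}

\subsection{Conclusion of the proof}

\begin{proof}[Proof of Theorem \ref{main}]
\textbf{Step 1. Existence and estimates.} Choose $R:=1+Me^A$ and let $u$ be the fixed point of $\T_R$. By Lemma \ref{apriori}, $u\ge0$ and $\|u(t)\|_4\le R$ for all $t$. By \eqref{equiv}, the pair $(u,v):=(u,\V u)$ is a weak solution. Estimates \eqref{bounded} and \eqref{energy} give $\|u\|_{W_4}+\|v\|_{X_4}\le C_R=:K$. For our choice of $R$, this constant depends only on $\Omega$, $T$, $M$ and the coefficients.

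As $t\downarrow0$, we have $u(t)\to u_0$ in $L^2(\Omega)$, and $\limsup\|u(t)\|_4\le\|u_0\|_4$ by \eqref{L4}. Hence $u(t)\to u_0$ weakly in $L^4(\Omega)$, and then strongly, because $L^4(\Omega)$ is uniformly convex.

\smallskip
\noindent\textbf{Step 2. Uniqueness.} Let $(u_1,v_1)$ and $(u_2,v_2)$ be weak solutions. Then $v_i=\V u_i$ by Theorem \ref{MR}. Take $R$ larger than both norms $\|u_i\|_{L^\infty(0,T;L^4(\Omega))}$. By \eqref{equiv}, $u_1$ and $u_2$ are fixed points of $\T_R$. Lemma \ref{contraction} gives $u_1=u_2$, and so $v_1=v_2$.
\end{proof}

\begin{remark}
The proof is constructive. For $R=1+Me^A$ and any $w\in E$, the iterates $\T_R^nw$ converge geometrically to $u$ in $E$. Each iteration solves two linear heat equations with constant coefficients on $[0,T]$.
\end{remark}

\section{Proof of Theorem \ref{control}}\label{s:control}

This is the standard direct method, as in \cite{BGPR,SWY}. Only here do we need the Aubin--Lions lemma, which says that $\W$ embeds compactly in $L^2(\Omega_T)$ \cite[Lemma 7.7]{Rou}.

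\begin{proof}[Proof of Theorem \ref{control}]
Let $(u_n,v_n,f_n)$ be a minimizing sequence. The set $\mathcal F$ is bounded and weak-$*$ closed in $L^\infty(\Omega_T)$, so $(u_n,v_n)$ is bounded in $W_4\times X_4$ by Theorem \ref{main}. Along a subsequence, $f_n\to f\in\mathcal F$ weak-$*$ in $L^\infty(\Omega_T)$, and $u_n\to u$ weakly in $\W$, weak-$*$ in $L^\infty(0,T;L^4(\Omega))$ and strongly in $L^2(\Omega_T)$. Thus $0\le u\in W_4$, and $u_n(t)\rightharpoonup u(t)$ in $L^2(\Omega)$ for each $t\in[0,T]$. In particular, $u(0)=u_0$.

Put $v:=\V u\ge0$. By \eqref{Vdiff}, $\nabla v_n\to\nabla v$ in $L^4(\Omega_T)$. Hence $u_n\nabla v_n\to u\nabla v$ and $u_n^2\to u^2$ in $L^1(\Omega_T)$. It follows that
\[
f_nu_n\nabla v_n\rightharpoonup fu\nabla v,\qquad u_n^2\rightharpoonup u^2
\]
in $L^1(\Omega_T)$. Both sequences are bounded in $L^2(\Omega_T)$, so they also converge weakly there. We may therefore pass to the limit in \eqref{weak}, and $(u,v)$ is the weak solution with control $f$.

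Each term of $J(u_n,v_n,f_n)$ is a nonnegative multiple of a power of the norm of a weakly convergent sequence. Therefore $J(u,v,f)\le\liminf_nJ(u_n,v_n,f_n)$, and $(u,v,f)$ is a minimizer.
\end{proof}

\end{document}
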